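# The Price of Balanced Features: Gradient Descent Needs Cubic Time to Learn a Faint Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) on an over-parameterized two-layer ReLU network tends to share each teacher neuron among several students of comparable norm. We determine what this balance costs when the target also contains a faint neuron of norm $\varepsilon$. For any number of strong teachers and Gaussian input, GD started near a solution whose smallest student has norm $\alpha$ stays on a plateau for time $\Omega((\alpha/\varepsilon)^3)$. This bound is sharp. For one strong and one faint teacher at any angle, and any width $m\ge2$, gradient flow from small random initialization reaches zero loss after a plateau of length $(\tau_m+o(1))\varepsilon^{-3}$. The constant comes from an explicit differential equation, and $\tau_m\sim16\pi/(27m^3)$ for orthogonal teachers. During the plateau, one student hands almost all of its norm to the others. It then turns to the faint teacher in time $O(1)$.

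## 1 Introduction

Teacher-student models allow feature learning to be followed neuron by neuron. We study the population loss

$$L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i=1}^m\phi(w_i\cdot x)-f^\star(x)\Big)^2,\tag{1}$$

where $\phi$ is the ReLU and $f^\star$ is a sum of ReLU teachers. For a single teacher, Xu and Du (2023) proved that GD balances the students' norms and converges at rate $T^{-3}$. Zhu, Liu and Cevher (2025) treat several orthogonal teachers of equal norm under a weak recovery assumption, and interpret the balance as an implicit bias.

A balanced network keeps no student in reserve. When the teachers have very different norms, all students may be committed to the strong ones before a faint one matters. Many of these students are redundant, so capacity is not the obstacle. This leads to our question:

**Once the students are balanced over the strong teachers, how long does gradient descent take to free one of them for a faint teacher?**

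The faint teacher exerts a force of order $\varepsilon$, which suggests a time of order $1/\varepsilon$. The true time is much longer.

**Theorem 1** (Cubic plateau: informal). *Add a teacher of norm $\varepsilon\to0$ to a fixed teacher network. GD with step size $\eta\le1/m$, started near a balanced fit of the fixed teachers, needs $\Omega(\eta^{-1}(m\varepsilon)^{-3})$ steps to learn it. With one strong teacher, gradient flow from small random initialization learns it at time $(\tau_m+o(1))\varepsilon^{-3}$, where $\tau_m=\Theta(m^{-3})$ is explicit.*

To our knowledge, this is the first sharp law for the dependence of training time on the ratio of teacher norms in model (1).

**Technical challenges.**

- Linearizing at the saddle does not reveal the time scale. The students split in time $O(\varepsilon^{-1}\log(1/\varepsilon))$, but the ReLU kink stops the splitting at angles of order $\varepsilon$. We solve the resulting nonlinear equilibrium exactly.
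- The slow motion that follows ends in a singularity, where one student's norm vanishes. We follow that student through the singularity and prove that it reaches the faint teacher.

## 2 Related Work

**Dynamics of gradient descent in the teacher-student setting:** Zhou, Ge and Jin (2021) observed that spreading duplicate neurons has a cubic cost. We use their decomposition of the residual, which also appears in Lemma 4 of Zhu et al. (2025), and the descent direction of Xu and Du (2023). The closest work on two teachers is Li, Li, Wu and Wang (2026). They analyze collapse and splitting for two students and two *unit-norm* teachers at an angle of at most $\pi/2$. We allow every width and angle in the regime of very unequal norms, where a further, slower phase dominates.

**Plateaus and unequal features:** Plateaus caused by duplicate neurons go back to Saad and Solla (1995) and Fukumizu and Amari (2000). Their second-order instability is studied by Safran, Yehudai and Shamir (2021). Berthier, Montanari and Zhou (2023) apply singular perturbation theory to two-layer networks. For even activations of information exponent above two, Ren, Nichani, Wu and Lee (2025) obtain learning times inversely proportional to the teacher's strength. In their model, unused students stay small until needed. Zhao et al. (2026) study a loss of plasticity caused by finite batches, whereas the delay proved here occurs with exact gradients.

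## 3 Notations, Problem Setting, and Assumptions

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\bar w=w/|w|$, $\phi_w(x)=\phi(w\cdot x)$ and $\chi_w=\mathbf 1\{w\cdot x>0\}$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Gaussian $L^2$, and $d\ge2$. The target and residual are

$$f^\star=\sum_{l=1}^k\phi_{v_l}+\varepsilon h,\qquad R=\sum_i\phi_{w_i}-f^\star .$$

A *split solution* $W^\circ$ has labels $l(i)\in\{1,\dots,k\}$ such that $w_i^\circ$ is a positive multiple of $v_{l(i)}$ and $\sum_{l(i)=l}w_i^\circ=v_l$. To first order, small changes of $W^\circ$ add to the network a function

$$T_r=\sum_l(r_l\cdot x)\chi_{v_l},\qquad r\in\mathbb R^{kd}.$$

Decompose $h=T_{s^\star}+h^\perp$ with $h^\perp$ orthogonal to every $T_r$, and put $J^\star=\frac12\|h^\perp\|^2$. The plateau will have height $\varepsilon^2J^\star$.

### 3.2 Closed form expressions

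Let $\theta=\angle(w,v)$, and let $n$ be the unit vector along $v-(v\cdot\bar w)\bar w$. For $w\neq0$, the function $w\mapsto\langle\phi_w,\phi_v\rangle$ is $C^2$, with gradient and Hessian (Safran and Shamir, 2018)

$$g'(w,v)=\frac{|v|\sin\theta\,\bar w+(\pi-\theta)v}{2\pi},\qquad \Lambda(w,v)=\frac{|v|\sin\theta}{2\pi|w|}\big(I-\bar w\bar w^\top+nn^\top\big).\tag{2}$$

Both are locally Lipschitz in $w$.

### 3.3 Assumptions

**Assumption 1** (Teachers). *The $v_l$ are nonzero and span distinct lines. The faint part is a finite sum $h=\sum_j\pm\phi_{u_j}$ with $\sum_j|u_j|\le1$.*

**Remark:** The gradient of $T_r$ jumps by $r_l$ across $v_l^\perp$, so $\|T_r\|\asymp|r|$. Also, $J^\star>0$ if $h=\phi_u$ with $u$ on none of these lines.

For $\xi\notin\mathbb R_{\le0}e_1$, solve $\dot\xi=g'(\xi,e_1)$ from $\xi$ and set $\xi^\infty=\lim_{t\to\infty}(\xi(t)-te_1/2)$. Appendix C.1 shows that the limit exists.

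**Assumption 2** (Small generic initialization; used only in Theorem 3). *We have $w_i(0)=\sigma\xi_i$ with $\sigma=\varepsilon^\nu$ and $\nu>1$. The $\xi_i\notin\mathbb R_{\le0}e_1$ are fixed and, after relabeling, $\xi_1^\infty\cdot e_2<\dots<\xi_m^\infty\cdot e_2$.*

**Remark:** This holds almost surely for independent standard Gaussian $\xi_i$ (Appendix C.1).

## 4 Main Results

### 4.1 Main theorems

**Theorem 2** (Lower bound). *Under Assumption 1, there are $c,C>0$, depending only on $d$ and $v_1,\dots,v_k$, with the following property. For every split solution $W^\circ$ of any width $m$, with $\alpha=\min_i|w_i^\circ|$, there are $\rho_0,\varepsilon_0>0$ such that GD with $\eta\le1/m$, $\varepsilon\le\varepsilon_0$ and $|W(0)-W^\circ|\le\rho_0$ satisfies*

$$L(W(t))\ge\varepsilon^2J^\star-\frac{C\varepsilon^3}{\alpha}\qquad\text{for all }t\le\frac{c\,\alpha^3}{\eta\,\varepsilon^3}.$$

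**Remark:** The radius $\rho_0$ does not depend on $\varepsilon$. Suppose that a GD run with $\varepsilon=0$ converges to $W^\circ$ and never has a zero student. By continuity, the run with small $\varepsilon$ and the same initialization enters this ball. So the theorem covers training from scratch as well as fine-tuning. The balance bounds of Zhu et al. (2025) correspond to $\alpha\ge k|v|/(12m)$, where $|v|$ is the common teacher norm. The plateau then lasts $\Omega(m^{-2}\varepsilon^{-3})$ steps for every $\eta\le1/m$.

For the sharp result, take $k=1$, $v_1=e_1$ and $h=\phi_u$, where $u=\cos\Theta\,e_1+\sin\Theta\,e_2$ and $0<\Theta<\pi$. For positive $a_1,\dots,a_m$ summing to one, define

$$\mu=(1-\Theta/\pi)\sin\Theta,\qquad A_\pm=\sin\Theta\pm\mu,\qquad P=\sqrt{a_mA_-^2+(1-a_m)A_+^2},$$

$$\Gamma_-=\frac{A_-^3}{6\pi a_1^2},\qquad 
\Gamma_+=\frac{A_+^3}{6\pi a_m^2}+\frac{(A_+^2-A_-^2)^2}{24\pi}\left[\frac{P+2A_-}{(P+A_-)^2}-\frac{P+2A_+}{(P+A_+)^2}\right].$$

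Let $\tau_m$ be the time at which $a_m$ reaches zero under

$$\frac{da_i}{d\tau}=\frac{\Gamma_++\Gamma_-}{m}-\Gamma_-\mathbf 1_{i=1}-\Gamma_+\mathbf 1_{i=m},\qquad a_i(0)=\frac1m.\tag{3}$$

**Theorem 3** (Sharp law). *Fix $m,d\ge2$ and $\Theta$, and run $\dot W=-\nabla L(W)$ under Assumption 2. For $0<q<1$, let $T_q$ be the first time at which $L=q\varepsilon^2J^\star$. As $\varepsilon\to0$:*

1. *The loss is $(1+o(1))\varepsilon^2J^\star$ at time $\log^2(1/\varepsilon)$.*
2. *For all $q,q'\in(0,1)$, we have $\varepsilon^3T_q\to\tau_m$ and $T_q-T_{q'}=O(1)$.*
3. *The flow converges to a global minimum, at which $w_m=\varepsilon u$ and $w_i=(a_i(\tau_m)+o(1))e_1$ for $i<m$.*

*Here $0<\tau_m<\infty$ and $a_i(\tau_m)>0$ for $i<m$. Moreover,*

$$\tau_m=\frac{2\pi\,(1+O(1/m))}{\big(m\,(2-\Theta/\pi)\sin\Theta\big)^3}.$$

**Remark:** Taking $\alpha=1/m$ shows that both exponents in Theorem 2 are optimal. The flow avoids $w_i=0$, so Euler approximation gives parts 1 and 2 for GD, with time $\eta t$, when $\eta$ is small enough in terms of $\varepsilon$.

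Weak recovery does not help. For $m=2$, Assumption 2 allows $(\xi_1,\xi_2)=(e_1,u)$, where each student starts exactly aligned with its own teacher. The waiting time is still $(\tau_2+o(1))\varepsilon^{-3}$.

### 4.2 Summary of main results with phase analysis

| Phase | Duration | Outcome |
|---|---|---|
| 1: Collapse | $O(\log^2(1/\varepsilon))$ | All students approach $e_1/m$. |
| 2: Splitting | $O(\varepsilon^{-1}\log(1/\varepsilon))$ | Students $1$ and $m$ move apart by an angle of order $\varepsilon$. |
| 3: Unbalancing | $(\tau_m+o(1))\varepsilon^{-3}$ | The norm of student $m$ falls from $1/m$ to $O(\varepsilon)$. |
| 4: Transfer | $O(1)$ | Student $m$ turns to $u$, and local convergence follows. |

### 4.3 Proof overview

Tilting a redundant student of norm $a$ by a small angle $\theta$ gains at most order $\varepsilon a\theta^2$ in loss and costs order $a^2\theta^3$. The best tilt is $\theta\asymp\varepsilon/a$, with net gain $\varepsilon^3/a$. Gradient flow needs time $D^2/\Delta$ to travel a distance $D$ while lowering the loss by $\Delta$. Taking $D\asymp\alpha$ and $\Delta\asymp\varepsilon^3/\alpha$ explains Theorem 2.

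The gain $\varepsilon^3/a$ increases as $a$ decreases, so a tilted student sheds norm at speed $\varepsilon^3/a^2$. Equation (3) is the exact form of this motion. Once $a\asymp\varepsilon$, the tilt is of order one and the student is free.

## 5 Conclusion

To learn a faint teacher, gradient descent must undo its own balancing, and this takes time at least cubic in the ratio of norms. The lower bound holds for any number of strong teachers. The matching upper bound and the constant are proved for one strong teacher, with $m$ and $d$ fixed. We do not treat trained output weights, sampling noise, or widths of order $1/\varepsilon$.

## Appendix Introduction

Appendix A proves Theorem 2. Appendix B derives and solves the reduced problem on the plateau. Appendix C proves Theorem 3.

## A Lower Bound

Constants $c,C$ depend only on $d$ and the $v_l$. Let $|W-W^\circ|\le\alpha/2$ and $\varepsilon\le1$. Writing $l=l(i)$, we have $a_i:=w_i\cdot\bar v_l\ge\alpha/2$ and $\theta_i:=\angle(w_i,v_l)\le\pi/6$. Define

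$$S_i=(w_i\cdot x)(\chi_{w_i}-\chi_{v_l})\ge0,\qquad S=\sum_iS_i,\qquad r_l=\sum_{l(i)=l}w_i-v_l-\varepsilon s_l^\star,$$

$$V=\sum_ia_i\theta_i^2,\qquad N=\|T_r\|^2+\|S\|^2,\qquad X=L-\varepsilon^2J^\star .$$

Then

$$R=T_r+S-\varepsilon h^\perp,\qquad X=\tfrac12N+\langle T_r-\varepsilon h^\perp,S\rangle.\tag{4}$$

The *wedge* $\{\chi_{w_i}\ne\chi_{v_l}\}$ is a cone of probability $\theta_i/\pi$. On it, $|\bar w_i\cdot x|$ and $|\bar v_l\cdot x|$ are at most $\theta_i|x|$. Since $|T_r-\varepsilon h^\perp|\le C(|r|+\varepsilon)|x|$, the last term in (4) is $O((|r|+\varepsilon)V)$.

**Lemma 1.** *We have $V\le C\alpha^{-1/3}\|S\|^{4/3}$. If $N\le c\alpha^2$, then*

$$\tfrac14N-C\varepsilon^3/\alpha\le X\le N+C\varepsilon^3/\alpha,\tag{5}$$

$$\tfrac12N-C\varepsilon^3/\alpha\le C\,|\nabla L|\,(|r|+\varepsilon+V^{1/2}).\tag{6}$$

*Proof.* First, $\mathbb ES=\sum_i(|w_i|-a_i)/\sqrt{2\pi}\ge cV$. Put $z_i=w_i/a_i-\bar v_l$, which is orthogonal to $v_l$. If $S_i>0$, then $|\bar v_l\cdot x|\le|z_i\cdot x|$. By independence,

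$$\mathbb P(S>0)\le\sum_l\mathbb E\max_{l(i)=l}|z_i\cdot x|\le C(V/\alpha)^{1/2}.$$

The inequality $(\mathbb ES)^2\le\|S\|^2\,\mathbb P(S>0)$ gives the first claim. Hence $(|r|+\varepsilon)V\le C\alpha^{-1/3}(N^{7/6}+\varepsilon N^{2/3})$, and Young's inequality gives (5).

For (6), let $\lambda_i=a_i/\sum_{l(j)=l}a_j\le Ca_i$ and $Y_i=w_i-\lambda_i(v_l+\varepsilon s_l^\star)$. Then $|Y|\le C(|r|+\varepsilon+V^{1/2})$ and

$$\nabla L\cdot Y=\langle R,\;T_r+S+S'-\varepsilon Z\rangle,$$

where

$$S'=-\sum_i\lambda_i(v_l\cdot x)(\chi_{w_i}-\chi_{v_l})\ge0,\qquad Z=\sum_i\lambda_i(s_l^\star\cdot x)(\chi_{w_i}-\chi_{v_l}).$$

The wedge bounds give $\mathbb E[|x|S']\le CV$, $\mathbb E[|x||Z|]\le CV^{1/2}$ and $\|Z\|\le CV^{1/4}$. Dropping $\langle S,S'\rangle\ge0$, we obtain

$$\nabla L\cdot Y\ge N-C(|r|+\varepsilon)(V+\varepsilon V^{1/2})-C\varepsilon N^{1/2}V^{1/4}.\tag{7}$$

Now use $V,\alpha\le C$, the bound $\varepsilon^2V^{1/2}\le\varepsilon^3+\varepsilon V$, and Young's inequality. ∎

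**Proof of Theorem 2.** At a split solution with $\varepsilon=0$, the Hessian is the quadratic form $Y\mapsto\|\sum_i(Y_i\cdot x)\chi_{w_i}\|^2\le\frac m2|Y|^2$. By Lemma 1, points of the ball with small $N$ and $\varepsilon$ are close to split solutions. Choose $N_0\le c\alpha^2$ so that, for small $\varepsilon$, the Hessian has norm at most $m$ near the points with $N\le N_0$.

Decreasing $\rho_0$ and $\varepsilon_0$ makes $L(W(0))$ as small as we wish. Since $|\nabla L|\le\sqrt{mL}$, the steps are then as short as we wish. While the iterates remain in the ball, induction using (5) gives $N\le N_0/2$ and

$$X(t+1)\le X(t)-\tfrac\eta2|\nabla L(W(t))|^2 .$$

While $X\ge C_1\varepsilon^3/\alpha$, with $C_1$ large, (5) and (6) give $|\nabla L|\ge c_\alpha X^{2/3}$. A step within this range therefore has length at most $C_\alpha(X(t)^{1/3}-X(t+1)^{1/3})$. These steps, together with the one leaving the range, have total length at most $\alpha/8$.

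Afterwards, (5) allows $X$ to fall by only $C\varepsilon^3/\alpha$. By Cauchy–Schwarz, $t$ further steps have total length at most $(C\eta t\varepsilon^3/\alpha)^{1/2}$. This is at most $\alpha/8$ when $\eta t\le c\alpha^3/\varepsilon^3$. So the iterates stay in the ball for that long, and (5) gives the theorem. ∎

## B The Reduced Problem

From now on we use the setting of Theorem 3. Constants may depend on $m,d,\Theta,\nu$ and the $\xi_i$.

### B.1 Expansion of the gradient

Write $w_i=a_ie_1+\varepsilon p_i$ with $p_i\perp e_1$, and now put $z_i=p_i/a_i$. As before, $r=\sum_iw_i-e_1-\varepsilon s^\star$. Here $s^\star=2g'(e_1,u)$, whose part orthogonal to $e_1$ is $\mu e_2$. Split $\nabla_{w_i}L=f_0+f_i$, where

$$f_0=\mathbb E[Rx\chi_{e_1}]=\tfrac12r+\mathbb E[Sx\chi_{e_1}],\qquad f_i=\mathbb E[Rx(\chi_{w_i}-\chi_{e_1})].$$

For $y\in\mathbb R$, define

$$\hat S_i=(a_iy+p_i\cdot x)\big(\mathbf 1_{a_iy+p_i\cdot x>0}-\mathbf 1_{y>0}\big),\qquad \hat h=\sin\Theta\,\phi(x_2)-\mu x_2\mathbf 1_{y>0},$$

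$$G(a,p)=\frac1{\sqrt{2\pi}}\,\mathbb E\int_{\mathbb R}\big(\tfrac12\hat S^2-\hat h\hat S\big)\,dy,\qquad \hat S=\sum_i\hat S_i.\tag{8}$$

Note that $0\le\hat S_i\le|p_i\cdot x|$, and that $\hat S_i$ vanishes unless $|y|\le|z_i\cdot x|$.

**Lemma 2.** *Suppose $\varepsilon\le a_i\le C$ and $|p_i|\le C$ for all $i$, and $|r|\le C\varepsilon$. With $\omega_i=\varepsilon/a_i+|r|/\varepsilon$,*

$$f_i-(f_i\cdot e_1)e_1=\varepsilon^2\big(\partial_{p_i}G+O(\omega_i/a_i)\big),\qquad f_i\cdot e_1=\varepsilon^3\big(\partial_{a_i}G+O(\omega_i/a_i^2)\big),$$

$$\dot r=-\tfrac m2r+O(\varepsilon^2/\min_ia_i).\tag{9}$$

*Proof.* Write $x=x_1e_1+x_\perp$ and substitute $x_1=\varepsilon y$, so that $S_i=\varepsilon\hat S_i$. On the $i$th wedge, $|y|\le C|x_\perp|/a_i$. There (4) gives $R/\varepsilon=\hat S-\hat h+O(\omega_i|x_\perp|)$, and the density of $x_1$ is $(2\pi)^{-1/2}+O(\omega_i|x_\perp|)$. Integrating against $x_\perp$ and against $x_1$ gives the two expansions. Finally, $\dot r=-mf_0-\sum_if_i$ and $\mathbb E[|x|S_i]\le C\varepsilon^2/a_i$. ∎

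Integrate (8) in $y$ and use

$$\mathbb E\big[|z\cdot x|(z\cdot x)(z'\cdot x)\big]=2\sqrt{2/\pi}\,|z|\,z\cdot z',\qquad \mathbb E\big[(z\cdot x)^2\phi(x_2)\big]=\frac{|z|^2+(z\cdot e_2)^2}{\sqrt{2\pi}}.$$

The result is $G=\frac1{12\pi}\sum_{i,j}a_ia_j\mathcal K(z_i,z_j)-\sum_ia_iB(z_i)$, where

$$\mathcal K(z,z')=|z-z'|^3-|z|^3-|z'|^3+3(|z|+|z'|)\,z\cdot z',$$

$$B(z)=\frac{\sin\Theta}{4\pi}\big(|z|^2+(z\cdot e_2)^2\big)+\frac{\mu}{2\pi}|z|\,z\cdot e_2 .$$

On the affine space $\mathcal C=\{\sum a_i=1,\ \sum p_i=\mu e_2\}$, this simplifies to the $C^2$ function

$$G=\frac1{12\pi}\sum_{i,j}a_ia_j|z_i-z_j|^3-\frac1{6\pi}\sum_ia_i|z_i|^3-\frac{\sin\Theta}{4\pi}\sum_ia_i\big(|z_i|^2+(z_i\cdot e_2)^2\big).\tag{10}$$

Let $\Pi$ subtract the average over $i$, and let $(\hat a,\hat p)$ be the orthogonal projection of $(a,p)$ onto $\mathcal C$. The common term $f_0$ does not move this projection. If $p$ is bounded, the $a_i$ are bounded below, and $r=o(\varepsilon)$, then (9) keeps $r=o(\varepsilon)$, and

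$$\frac{d\hat p}{dt}=-\varepsilon\big(\Pi\nabla_pG(\hat a,\hat p)+o(1)\big),\qquad \frac{d\hat a}{dt}=-\varepsilon^3\big(\Pi\nabla_aG(\hat a,\hat p)+o(1)\big).\tag{11}$$

### B.2 The equilibrium

Call a configuration *planar* if every $z_i$ lies in $\mathbb Re_2$, and identify these vectors with real numbers. Put

$$U(z)=\frac1{6\pi}\Big(\sum_ja_j|z-z_j|^3-|z|^3\Big)-\frac{\sin\Theta}{2\pi}z^2,\qquad F(z)=\pi U''(z)=\sum_ja_j|z-z_j|-|z|-\sin\Theta .$$

Differentiating (10) gives $\partial_{p_i}G=U'(z_i)$ and $\partial_{a_i}G=U(z_i)-z_iU'(z_i)$. The function $F$ equals $-A_-$ far to the left and $-A_+$ far to the right. Its slope is $2\sum_{z_j<z}a_j$ for $z<0$ and $-2\sum_{z_j>z}a_j$ for $z>0$. A planar configuration is critical in $p$ exactly when $F$ has integral zero over every gap between consecutive points.

Define $p^*(a)$ by $z_2=\dots=z_{m-1}=z_0$ and

$$z_0=-\frac{P-A_-}{2(1-a_m)},\qquad z_1=z_0-\frac{A_-}{a_1},\qquad z_m=\frac{P+A_+}{2a_m}.$$

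**Lemma 3.** *The point $p^*(a)$ is a nondegenerate local minimum of $G(a,\cdot)$ on $\mathcal C$. The equation $da/d\tau=-\Pi\nabla_aG(a,p^*(a))$ is (3). Its solution has the properties stated at the end of Theorem 3.*

*Proof.* Direct substitution gives $\sum a_iz_i=\mu$. The function $F$ interpolates linearly between the values $-A_-,A_-,P,-A_+$ at $z_1,z_0,0,z_m$. Its integral over $[z_1,z_0]$ vanishes. Its integral over $[z_0,z_m]$ is

$$\frac{P^2-A_-^2}{4(1-a_m)}+\frac{P^2-A_+^2}{4a_m}=0.\tag{12}$$

For a perturbation $(\zeta_ie_2)_i$ of $p$ with $\sum\zeta_i=0$, $\pi$ times the second variation equals

$$-\sum_{i,j}|z_i-z_j|\zeta_i\zeta_j+\sum_i\frac{F(z_i)}{a_i}\zeta_i^2 .$$

The first term is $2(z_0-z_1)\zeta_1^2+2(z_m-z_0)\zeta_m^2$, so the total is at least $A_-\sum_i\zeta_i^2/a_i$. By (10), the second variation along each of $e_3,\dots,e_d$ is exactly half that along $e_2$, and there are no mixed terms.

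Since $(U-zU')'=-zF/\pi$, the equation for $a$ follows from the elementary integrals

$$\frac1\pi\int_{z_1}^{z_0}zF\,dz=\Gamma_-,$$

$$-\frac1\pi\int_{z_0}^{z_m}zF\,dz=\frac1{24\pi}\left[\frac{4A_+^3-(A_+-P)^2(P+2A_+)}{a_m^2}+\frac{(P-A_-)^2(P+2A_-)}{(1-a_m)^2}\right]=\Gamma_+ .$$

The function $A\mapsto(P+2A)/(P+A)^2$ is decreasing, so the bracket in the definition of $\Gamma_+$ is positive. It is also bounded in terms of $\Theta$. While $a_m\le a_1$, we therefore have $\Gamma_-\le\varrho\Gamma_+$, where $\varrho=(A_-/A_+)^3<1$. Thus $a_1-a_m$ increases strictly, and

$$\Big(1-\frac{1+\varrho}m\Big)\Gamma_+\le-\frac{da_m}{d\tau}\le\Gamma_+=\frac{A_+^3(1+O(a_m^2))}{6\pi a_m^2}.$$

Integration gives the finiteness and the asymptotics of $\tau_m$. The coordinates $a_2,\dots,a_{m-1}$ also increase, so all coordinates other than $a_m$ have positive limits. ∎

**Lemma 4.** *Let $a_i=1/m$. Every planar solution of $\dot p=-\Pi\nabla_pG$ on $\mathcal C$ with $z_1<\dots<z_m$ converges to $p^*(a)$.*

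*Proof.* Since $\hat S^2\ge\sum_i\hat S_i^2$, we have $G\ge c|p|^3-C|p|^2$. So the solution is bounded and its limit points are critical.

A gap $\ell=z_{j+1}-z_j$ obeys $\dot\ell=-\frac m\pi\int_{z_j}^{z_{j+1}}F$, so the order is preserved. The function $F$ is 2-Lipschitz, with $F(z_1)\le-A_-$ and $F(z_m)=-A_+$. Hence the outermost gaps satisfy $\dot\ell\ge\frac m\pi\ell(A_--\ell)$ and are positive at every limit point.

At such a point, each positive gap contains a sign change of $F$. By the slope formulas, $F$ has at most two. For $m\ge3$, the inner points therefore coincide at some $z_0$, and $z_1<0$. If $z_0>0$, the last gap forces $F(z_0)=A_+<F(0)$, which makes the integral over the first gap positive. So $z_0\le0$. The first gap then forces $F(z_0)=A_-$, and (12) forces $F(0)=P$.

For $m=2$, the single gap gives (12) directly. In both cases these values determine $p^*(a)$. ∎

## C Global Convergence: Proof of Theorem 3

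It suffices to show that every sequence $\varepsilon\to0$ has a subsequence along which the claims hold. Set $\Delta_{ij}=w_i-w_j$ and $\psi(w)=\langle R,\phi_w\rangle$. Then $\dot w_i=-\nabla\psi(w_i)$, and

$$\nabla^2\psi(w)=\sum_j\Lambda(w,w_j)-\Lambda(w,e_1)-\varepsilon\Lambda(w,u).\tag{13}$$

### C.1 Phase 1 (Collapse)

Under $\dot\xi=g'(\xi,e_1)$, the norm grows at a speed in $[0,\frac12]$. The angle to $e_1$ obeys $\dot\theta=-(\pi-\theta)\sin\theta/(2\pi|\xi|)$. Hence $\theta\to0$, then $|\xi|\sim t/2$, and then $\theta\le t^{-1+o(1)}$. As $\dot\xi=e_1/2+O(\theta^2)$, the limit $\xi^\infty$ exists.

The map $\xi\mapsto\xi^\infty$ is positively homogeneous and multiplies the part orthogonal to $e_1$ by a factor of at least one. So $\xi^\infty\cdot e_2$ has no atoms for Gaussian $\xi$, which justifies the remark after Assumption 2.

Fix a large $K$. In units of $\sigma$ for both space and time, the students follow the equation for $\xi$ up to an error $o(1)$ until time $t_0=K\sigma$. Let $\dot\beta=(1-m\beta)/2$ with $\beta(t_0)=K\sigma/2$, so that $\beta\asymp\min(t,1)$. Put $\mathcal E=|W-(\beta e_1,\dots,\beta e_1)|$. Then $\mathcal E(t_0)\le C\sigma$, with $C$ independent of $K$.

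While $\mathcal E\le\beta/2$, the largest angle $\theta$ to $e_1$ is $O(\mathcal E/\beta)$, and (2) gives

$$\nabla_{w_i}L=\tfrac12r+O(\theta^2+\varepsilon\theta).\tag{14}$$

The linear part does not increase $\mathcal E$, so $\dot{\mathcal E}\le C\mathcal E^2/\beta^2+C\varepsilon$. Since $\int_{t_0}^t\sigma^2\beta^{-2}\le C(\sigma/K+\sigma^2t)$, a continuity argument gives $\mathcal E\le C(\sigma+\varepsilon t)$ up to $t_1=\log^2(1/\varepsilon)$.

On the convex hull of the students, (13) has norm at most $C(\sigma/\beta+\varepsilon t_1)/\beta$. The integral of this bound over $[t_0,t_1]$ is at most $C/K+o(1)$. Let $K\to\infty$ after $\varepsilon\to0$, and apply (14) on $[t_1/2,t_1]$. We obtain

$$\Delta_{ij}(t_1)=\sigma\big(\xi_i^\infty-\xi_j^\infty+o(1)\big),\qquad r(t_1)=o(\varepsilon).$$

Together with (4), this proves part 1.

### C.2 Phase 2 (Splitting)

Let $D=\max_{i,j}|\Delta_{ij}|/\varepsilon$, so $D(t_1)\to0$. Fix a small $D_0>0$. While $D\le D_0$, (9) shows that the average student is $(e_1+\varepsilon s^\star+o(\varepsilon))/m$.

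At this average, the two teacher terms in (13) sum to $-\frac{m\varepsilon A_+}{2\pi}(M+E(t))$, where $M=\operatorname{diag}(0,2,1,\dots,1)$ and $E(t)=o(1)$ uniformly. In time units of $2\pi/(m\varepsilon A_+)$, Lipschitz continuity of $\Lambda$ gives

$$\dot\Delta_{ij}=\big(M+E(t)+O(D)\big)\Delta_{ij}.$$

For $i>j$, write $\Delta_{ij}=\ell_{ij}(e_2+\zeta_{ij})$ with $\zeta_{ij}\perp e_2$. Initially $\ell_{ij}\asymp\sigma$ and $\zeta_{ij}=O(1)$. The equations become

$$\dot\zeta_{ij}=(M-2I)\zeta_{ij}+E_1(t,\zeta_{ij})+O(D),\qquad \dot\ell_{ij}/\ell_{ij}=2+E_2(t,\zeta_{ij})+O(D).$$

The functions $E_1,E_2$ are the same for all pairs. They and their derivatives in $\zeta$ are $o(1)$ on bounded sets.

As $M-2I\preceq-I$ on $e_2^\perp$, the $\zeta_{ij}$ stay bounded, and each $\ell_{ij}$ grows at a rate in $[\frac32,\frac52]$. So $D$ reaches $D_0$ at a time $t_2$, after $\Theta(\log(1/\varepsilon))$ units, and $\int D\le C$. Subtracting the equations of two pairs gives $\int|\zeta_{ij}-\zeta_{i'j'}|\le C$. Therefore all ratios $\ell_{ij}/\ell_{i'j'}$ stay bounded.

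By (11), a subsequence of $p(t_2+\cdot/\varepsilon)$ converges locally uniformly on $\mathbb R$ to a solution of $\dot p=-\Pi\nabla_pG$ with $a_i=1/m$. Its $e_2$-components are strictly ordered.

Its components orthogonal to $e_1,e_2$ sum to zero. Since the $\zeta_{ij}$ are bounded, these components decay backward in time at rate at least $\frac32$, in the units above. By (10), they solve a linear equation whose matrix has norm $1+O(D_0)$ at negative times. Hence they vanish, and the limit is planar.

By Lemma 4, the true trajectory enters any prescribed neighborhood of $p^*(a)$ by time $t_2+O(1/\varepsilon)$, with $a_i=1/m+o(1)$.

### C.3 Phase 3 (Unbalancing)

**From $1/m$ to a small constant $\delta$.** We use Tikhonov's standard argument for two time scales. While $\hat a$ is near the solution of (3), stopped at $a_m=\delta/2$, Lemma 3 and (11) give

$$\frac d{dt}|\hat p-p^*(\hat a)|^2\le-c\varepsilon|\hat p-p^*(\hat a)|^2+o(\varepsilon).$$

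So $\hat p-p^*(\hat a)=o(1)$ after a time $o(\varepsilon^{-3})$. By Grönwall's inequality, $\hat a(\tau/\varepsilon^3)$ converges uniformly to the solution of (3) until $\hat a_m=\delta$.

**From $\delta$ to $K\varepsilon$.** Write $G=G_0(p_m)/a_m+G_1$, where $G_0(p)=|p|^3/(3\pi)-B(p)$. At $A_+e_2$, the function $G_0$ has value $-A_+^3/(6\pi)$, zero gradient, and Hessian at least $A_+/(2\pi)$. Also, $p_m^*(a)\to A_+e_2$ as $a_m\to0$.

Let $a_*=\frac12\min_{i<m}a_i(\tau_m)$. Choose in order $C_0$ large, $C_1$ large, $\gamma$ small, and then $\delta$ and $1/K$ small. We show that the following bounds persist until $\hat a_m=K\varepsilon$:

$$a_i\ge a_*\ \text{ and }\ |p_i|\le C_0\quad(i<m),\qquad |\hat p_m-A_+e_2|\le\gamma,\qquad |r|\le C_1\varepsilon/K.\tag{15}$$

Every term of $G_1$ in (8) contains a factor $\hat S_i$ with $i<m$, supported on $|y|\le C|x|$. So $G_1$ has bounded first derivatives under (15), uniformly in $a_m$. Lemma 2 gives

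$$\frac{d\hat p_m}{dt}=-\frac{m-1}m\frac{\varepsilon}{a_m}\big[\nabla G_0(\hat p_m)+O(\delta+K^{-1})\big],\qquad 
\frac{d\hat a_m}{dt}=\frac{m-1}m\frac{\varepsilon^3}{a_m^2}\big[G_0(\hat p_m)+O(\delta+K^{-1})\big].$$

We check the four bounds in turn.

- The first equation preserves the bound on $\hat p_m$.
- Equation (9) preserves the bound on $r$.
- By the second equation, $\hat a_m^3$ decreases at a speed of order $\varepsilon^3$, so this stage lasts $O(\delta^3/\varepsilon^3)$. The differences among $a_1,\dots,a_{m-1}$ move at speed $O(\varepsilon^3)$, and their sum is $1-a_m+O(\varepsilon)$. Each of them therefore changes by $O(\delta)$.
- The average $p_{\rm av}$ of $p_1,\dots,p_{m-1}$ is bounded independently of $C_0$. From (8) and $\hat S\ge\hat S_i$, for $i<m$ we have $p_i\cdot\partial_{p_i}G\ge c|p_i|^3-C|p_i|^2$ and $|\partial_{p_i}G|\le C(1+|p|)|p_i|$. These constants do not depend on $C_0$. By Lemma 2, $\sum_{i<m}|p_i-p_{\rm av}|^2$ decreases whenever it is large. This preserves $|p_i|\le C_0$.

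Let $t_3$ be the time at which $\hat a_m=K\varepsilon$. Since $\delta$ can be arbitrarily small,

$$\varepsilon^3t_3\to\tau_m,\qquad w_i(t_3)\to a_i(\tau_m)e_1\quad(i<m).\tag{16}$$

### C.4 Phase 4 (Transfer and local convergence)

Put $\omega=w_m/\varepsilon$ and $s=(\sum_{i<m}w_i-e_1)/\varepsilon$, and define

$$J(\omega,s)=\tfrac12\|\phi_\omega+(s\cdot x)\chi_{e_1}-\phi_u\|^2 .$$

All students have speed $O(\sqrt L)=O(\varepsilon)$. So on bounded time intervals around $t_3$, students $i<m$ keep angles $O(\varepsilon)$, and $\mathbb E[|x|S_i]$ and $f_i$ are $O(\varepsilon^2)$. Thus $L=\varepsilon^2(J+o(1))$. Along a subsequence, $(\omega,s)(t_3+\cdot)$ converges locally uniformly, for as long as the limit has $\omega\neq0$, to a solution of

$$\dot\omega=-\nabla_\omega J,\qquad \dot s=-(m-1)\nabla_sJ.\tag{17}$$

Let $\Xi(\omega)=\mathbb E[xx^\top\chi_\omega\chi_{e_1}]$, which is the Jacobian of $g'(e_1,\cdot)$. Then

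$$\nabla_\omega J=\tfrac12\omega+\Xi(\omega)s-g'(\omega,u),\qquad \nabla_sJ=\tfrac12s+g'(e_1,\omega)-g'(e_1,u).$$

Write $\omega=be_1+p$ with $p\perp e_1$, and set $\theta=\angle(\omega,e_1)$ and $\rho=\omega+s-s^\star$. By Appendix C.3, the limit solution exists for all $t\le0$ and satisfies

$$b\ge K/2,\qquad |p-A_+e_2|\le2\gamma,\qquad \rho=O(1/K).$$

Also $b(0)\asymp K$. As $t\to-\infty$, we have $b\asymp|t|^{1/3}$, and (9) gives $\rho\to0$. Equation (4) and the substitution in Lemma 2 yield

$$J=J^\star+G_0(p)/b+O(|\rho|^2+b^{-2}).$$

Hence $J\to J^\star$ as $t\to-\infty$, and $J<J^\star$ at $t=0$.

**The limit is planar.** Let a subscript $T$ denote the part orthogonal to $e_1,e_2$. Put $Q=|\omega_T|^2+|s_T|^2/(m-1)$ and $n=(b\bar p-|p|e_1)/|\omega|$. Differentiating (2) gives

$$-\tfrac12\dot Q=\tfrac12|\omega_T+s_T|^2-\frac\theta\pi\,\omega_T\cdot s_T-\frac{\sin\angle(\omega,u)+n\cdot s}{2\pi|\omega|}\,|\omega_T|^2 .$$

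For $t\le0$, we have $n\cdot s=n\cdot(s^\star+\rho)=\mu+O(\gamma+1/K)$. The last coefficient is therefore $\frac\theta{2\pi}(1+O(\gamma+1/K))$. Substituting $s_T=(\omega_T+s_T)-\omega_T$ shows that $\dot Q\le-c\theta Q$. Since $Q$ is bounded and $\int_{-\infty}^0\theta\,dt=\infty$, we conclude that $Q\equiv0$.

**The limit converges to $(u,0)$.** The functions $T_r$ vanish on $\{x_1<0\}$. So minimizing over $s$ and using the wedge bounds gives

$$J\ge J^\star+\tfrac12\mathbb E[\phi_\omega^2;\,x_1<0]-\langle h^\perp,\phi_\omega\rangle\ge J^\star+c|\omega|^2\theta^3-C|\omega|\theta^2 .$$

As $J<J^\star$ at time zero, the forward orbit lies in a compact set on which $\omega\notin\mathbb R_{\ge0}e_1$. On the negative $e_1$-axis, $\Xi=0$ and $\dot\omega\cdot e_2=\Theta\sin\Theta/(2\pi)>0$. Thus the orbit and its limit points, which are critical, lie in the half-plane $\omega\cdot e_2>0$. There $0\prec\Xi\prec\frac12I$.

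If $\theta\le\Theta$, then $u\cdot x>0$ on $\{x_1<0<\omega\cdot x\}$. Integrating over this sector and its negative gives

$$\nabla_\omega J-\nabla_sJ=(\tfrac12I-\Xi)(\omega-u-s).$$

If $\theta\ge\Theta$, then $u\cdot x>0$ on $\{x_1>0,\ \omega\cdot x>0\}$. Using $\phi(y)-\phi(-y)=y$ on the two remaining sectors gives

$$\nabla_\omega J+\nabla_sJ=(\tfrac12I+\Xi)(\omega-u+s).$$

So $s=\pm(\omega-u)$ at a critical point. The equation $\nabla_sJ=0$ becomes $(\bar\Xi\pm\frac12I)(\omega-u)=0$, where $\bar\Xi$ is the average of $\Xi$ over the segment from $u$ to $\omega$. Both matrices are invertible. Hence $(\omega,s)\to(u,0)$ and $J\to0$.

The limit solution thus descends from $J^\star$ to $0$. Since $L$ is monotone, $T_q-t_3=O(1)$ for every $q\in(0,1)$. With (16), this proves part 2.

**Local convergence.** At some time $t_3+O(1)$, the quantity $|\omega-u|+|s|$ is below any prescribed constant. Apply the notation of Appendix A to the two teachers $e_1$ and $\varepsilon u$, with $h=0$ and student $m$ assigned to the second. The equivalence $\|T_r\|\asymp|r|$ is uniform in $\varepsilon$.

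The first claim of Lemma 1, applied to students $i<m$, bounds their contribution to $V$ by $CN^{2/3}$. Student $m$ contributes at most $C|r|^2/\varepsilon$. Hence

$$|r|V\le CN\big(N^{1/6}+|r|/\varepsilon\big).$$

Suppose that $N\le c_0\varepsilon^2$, with $c_0$ small, and that $a_i\ge a_*/2$ for $i<m$. The terms of (4) and (7) coming from $h$ are absent, so $L\asymp N$ and $\nabla L\cdot Y\ge N/2$. Also $|Y|\le CN^{1/3}$, because $Y_m=r_2$. Therefore $|\nabla L|\ge cL^{2/3}$, uniformly in $\varepsilon$.

The remaining path has length $O(L^{1/3})=O(\varepsilon^{2/3})$, and $L$ decreases, so both conditions persist. The flow converges to zero loss at rate $O((t-t_3)^{-3})$, and $w_m\to\varepsilon u$. With (16), this proves part 3. ∎
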